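\documentclass[11pt,a4paper]{article}
\usepackage[top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{parskip,amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PC}{\textsc{Prize-Collecting Coalition}}
\newcommand{\SA}{\textsc{Subspace-Avoiding Prize-Collecting Coalition}}

\title{Lossless Subspace Avoidance in Monotone Games\\ for Approximation Ratios Above One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
The separation problem in the MPS scheme for the (happy) nucleolus is a prize-collecting problem in which the coalition has to avoid a linear subspace. For monotone games with $n$ players, Ebert and Ellerbrock turned any $\alpha$-approximation for the unconstrained problem into an $(\alpha+\varepsilon)$-approximation for the constrained one, using $n^{O(1/\varepsilon)}$ calls. They asked whether the error $\varepsilon$ is necessary.

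We remove the error for every constant $\alpha>1$. On monotone games, the ratio $\alpha$ itself is reached with at most $2n^k$ calls, where $k=\lceil 1/(\alpha-1)\rceil$. This exponent is optimal for every $\alpha>1$: any black-box reduction needs $\Omega(n^k)$ queries, even with randomization and on monotone subadditive games. For $1<\alpha<3/2$, the exponent is also optimal for the running time on an explicit family of games, assuming the Strong Exponential Time Hypothesis.

For monotone games and constant $\alpha>1$, we further give a lossless polynomial-time reduction for avoiding any fixed number of subspaces, or the zero set of a polynomial of fixed degree. For $\alpha=1$, the error remains unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

This paper is about a subproblem that arises when fair cost allocations are computed.

\begin{definition}[Cooperative game]
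A \emph{cooperative game} $(P,c)$ consists of a set $P$ of $n$ \emph{players} and a cost $c(S)\in\bR$ for each \emph{coalition} $S\subseteq P$, where $c(\emptyset)=0$. It is \emph{monotone} if $S\subseteq T$ implies $c(S)\le c(T)$. It is \emph{subadditive} if $c(S\cup T)\le c(S)+c(T)$ whenever $S\cap T=\emptyset$.
\end{definition}

We identify coalitions with their incidence vectors and abbreviate $\sum_{p\in S}y_p$ by $y(S)$. The \emph{nucleolus} \cite{Schmeidler} and the \emph{happy nucleolus} \cite{BETV} are the allocations $y\in\bR^P$ that lexicographically maximize the increasingly sorted list of excesses $c(S)-y(S)$, each for its own prescribed total $y(P)$. The MPS scheme of Maschler, Peleg and Shapley \cite{MPS} finds them through a sequence of linear programs. To separate over these programs, one minimizes the excess over all coalitions outside the span of those fixed so far. For $y\ge0$, adding the constant $y(P)$ to the excess leads to the following two problems, taken from \cite{EE25}.

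\begin{problem}[\PC]\label{prob:pc}
The input is a game $(P,c)$ and a prize vector $\pi\in\bR^P_{\ge0}$. A \emph{solution} is a pair $(S,\lambda)$ with $S\subseteq P$ and $\lambda\ge c(S)$. The task is to minimize its \emph{value} $\lambda+\pi(P\setminus S)$.
\end{problem}

\begin{problem}[\SA]\label{prob:sa}
The input additionally contains a linear subspace $L\subsetneq\bR^P$, and only solutions with $S\notin L$ are \emph{feasible}.
\end{problem}

The estimate $\lambda$ is there because $c(S)$ may be hard to compute. By the value of a coalition $S$ we mean that of $(S,c(S))$.

\subsection{Related Work and Our Results}

K\"onemann and Toth \cite{KT} handled subspace avoidance for games whose minimum excess is computed by a suitable dynamic program. More recently, it has been used for flow games by Lu, Xiao and Fang \cite{LXF} and for $b$-matching games by Aziz and Cs\'aji \cite{AC}.

Our starting point is the reduction of Ebert and Ellerbrock \cite{EE25}, which applies to all monotone games. From an $\alpha$-approximation for Problem~\ref{prob:pc}, it obtains an $(\alpha+\varepsilon)$-approximation for Problem~\ref{prob:sa} by enumerating sets of up to $\lceil1/\varepsilon\rceil$ players. They left open whether the additive error is needed. In a later paper \cite{EE26}, they recast subspace avoidance as a non-zero constraint and showed that it can make \emph{exact} optimization strictly harder, even for monotone games. To our knowledge, $\alpha+\varepsilon$ has remained the best general guarantee.

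We show that the exact case is the only obstacle. In Section~\ref{sec:main}, we improve the guarantee for monotone games to
\[
\max\{\alpha,\ 1+1/k\}\qquad\text{with at most $2n^k$ calls,}
\]
for any positive integer $k$ (Theorem~\ref{thm:main}). Hence every constant ratio $\alpha>1$ is preserved exactly. This takes at most $2n$ calls if $\alpha\ge2$, and at most $2n^2$ calls if $\alpha\ge3/2$, which covers both applications in \cite{EE25}. In Section~\ref{sec:poly}, we extend the reduction to the simultaneous avoidance of a fixed number $d$ of subspaces, and more generally to constraints of degree $d$. There we obtain the ratio $\max\{\alpha,1+d/k\}$ with $O(n^{k+d-1})$ calls (Theorem~\ref{thm:poly}).

Section~\ref{sec:lower} contains lower bounds. For one subspace, they all hold for monotone and subadditive games:
\begin{itemize}
\item For every $\alpha>1$, a black-box reduction that preserves $\alpha$ needs $\Omega(n^{\lceil1/(\alpha-1)\rceil})$ queries (Theorem~\ref{thm:lower}). So our number of calls is optimal up to a factor depending only on $\alpha$.
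\item For $1<\alpha<3/2$, the Strong Exponential Time Hypothesis (SETH) excludes a smaller exponent in the running time, even when the game is given by an explicit description (Corollary~\ref{cor:seth}).
\item For $\alpha=1$, the Exponential Time Hypothesis (ETH) excludes reaching the ratio $1+\varepsilon$ in time $f(1/\varepsilon)\,n^{o(1/\varepsilon)}$ (Theorem~\ref{thm:exact}). This quantifies the separation in \cite{EE26}; we claim no novelty for the separation itself.\footnote{We did not have the full text of \cite{EE26} at hand, and Section~\ref{sec:exact} may overlap with it further.}
\end{itemize}

Two ingredients of our reduction come from \cite{EE25}: forcing players in or out by changing their prizes, and restoring feasibility by dropping one player. We add that the prizes of players who are forced out are paid without the factor $\alpha$, and that the saving pays for the dropped player. Similar accounting is familiar from partial enumeration under a knapsack constraint \cite{KMN,Sviridenko}. The optimal exponent comes from choosing the guessed players so that they determine the dropped one. Enumerating small in-sets and out-sets was also used by N\"agele, Sudakov and Zenklusen \cite{NSZ} for submodular minimization under congruency constraints.

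\section{Avoiding a Subspace Without Additive Error}\label{sec:main}

An \emph{$\alpha$-oracle} for $(P,c)$ receives a nonnegative prize vector and returns a solution of Problem~\ref{prob:pc} whose value is at most $\alpha$ times the optimum. Monotone games have nonnegative costs, so for them an $\alpha$-oracle is also an $\alpha'$-oracle for each $\alpha'\ge\alpha$.

All input numbers are rational, and subspaces are given by bases. We assume that an upper bound $U\ge c(P)$ of polynomial size is known.\footnote{As in \cite{EE25}, it can be found by doubling if $c(P)$ has polynomial size. Call the oracle with uniform prizes $1,2,4,\dots$ until it returns a pair $(P,\lambda)$, and set $U=\lambda$. This happens at the latest when the prize exceeds $\alpha c(P)$. These calls are made once per game, and we do not count them.}

\subsection{Saving on Excluded Players}

The following lemma sharpens the restriction lemma of \cite{EE25} by the term $(\alpha-1)\pi(B)$.

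\begin{lemma}\label{lem:restrict}
Let $(P,c)$ be monotone, let $\pi\in\bR^P_{\ge0}$, and let $A,B\subseteq P$ be disjoint. With one call to an $\alpha$-oracle, we can find a solution $(S,\lambda)$ with $A\subseteq S\subseteq P\setminus B$ such that
\[
\lambda+\pi(P\setminus S)\ \le\ \alpha\bigl(c(T)+\pi(P\setminus T)\bigr)-(\alpha-1)\,\pi(B)
\]
for all $T$ with $A\subseteq T\subseteq P\setminus B$.
\end{lemma}

\begin{proof}
Let $\rho$ be equal to $U$ on $A$, to $0$ on $B$, and to $\pi$ elsewhere. Let $(S',\lambda)$ be the oracle's answer for $\rho$. If $A\not\subseteq S'$, its value under $\rho$ is at least $U$, and we replace it by $(P,U)$ without increasing that value. So we may assume $A\subseteq S'$.

Put $S\coloneqq S'\setminus B$. Monotonicity gives $\lambda\ge c(S)$. For $T$ as in the statement,
\begin{align*}
\lambda+\pi(P\setminus S)
&=\lambda+\rho(P\setminus S')+\pi(B)\\
&\le\alpha\bigl(c(T)+\rho(P\setminus T)\bigr)+\pi(B)\\
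&=\alpha\bigl(c(T)+\pi(P\setminus T)-\pi(B)\bigr)+\pi(B).\qedhere
\end{align*}
\end{proof}

\subsection{The Reduction}

Let $P'\coloneqq\{p\in P:\{p\}\notin L\}$. Because $L$ is a proper linear subspace, $P'$ is non-empty and has two properties:
\begin{itemize}
\item[(L1)] If $S\cap P'=T\cap P'$, then $S\in L$ if and only if $T\in L$.
\item[(L2)] If $p\in S\cap P'$, then $S$ and $S\setminus\{p\}$ are not both in $L$.
\end{itemize}
The algorithm in Figure~\ref{fig:alg} relies on nothing else about $L$.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\begin{description}
\item[Step 1:] Write $P'=\{p_1,\dots,p_t\}$ with $\pi_{p_1}\ge\dots\ge\pi_{p_t}$.
\item[Step 2:] For each $D\subseteq P'$ with $1\le|D|\le k$, let $i$ be the largest index with $p_i\in D$.
\begin{itemize}
\item[(a)] Apply Lemma~\ref{lem:restrict} with $B=(D\setminus\{p_i\})\cup\{p_{i+1},\dots,p_t\}$ and $A=P'\setminus B$. Store the result.
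\item[(b)] If $|D|=k$ and $i<t$, also apply Lemma~\ref{lem:restrict} with $B=D$ and $A=\{p_{i+1}\}$. For the result $(S,\lambda)$, store both $(S,\lambda)$ and $(S\setminus\{p_{i+1}\},\lambda)$.
\end{itemize}
\item[Step 3:] Among the stored solutions that are feasible, return one of minimum value.
\end{description}
\end{minipage}}
\caption{The reduction with parameter $k$}
\label{fig:alg}
\end{figure}

\begin{theorem}\label{thm:main}
Let $\alpha\ge1$, and let $k$ be a positive integer. Given an $\alpha$-oracle for a monotone game, the algorithm in Figure~\ref{fig:alg} returns a $\max\{\alpha,1+1/k\}$-approximate solution to \SA. It makes at most $2n^k$ calls and spends polynomial time per call.

In particular, for every constant $\alpha>1$, a family of monotone games that has an $\alpha$-approximation algorithm for Problem~\ref{prob:pc} also has one for Problem~\ref{prob:sa}.
\end{theorem}

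\begin{proof}
Each set $D$ is the set of entries of some $k$-tuple of players. So there are at most $n^k$ such sets, and each causes at most two calls. By monotonicity, every stored pair is a solution.

After increasing $\alpha$ if necessary, we may assume $\alpha\ge1+1/k$. Let $S^*\notin L$ be an optimum coalition, with value $\OPT$. Since $\emptyset\in L$, property (L1) implies $S^*\cap P'\ne\emptyset$. Let $\ell$ be the largest index with $p_\ell\in S^*$, and put
\[
O\ \coloneqq\ \{p_1,\dots,p_\ell\}\setminus S^*.
\]
\begin{itemize}
\item[(a)] Suppose $|O|\le k-1$. For $D=O\cup\{p_\ell\}$, Step 2(a) uses $A=S^*\cap P'$ and $B=P'\setminus S^*$. The resulting coalition agrees with $S^*$ on $P'$, so it is feasible by (L1). By Lemma~\ref{lem:restrict} with $T=S^*$, the stored solution has value at most $\alpha\OPT$.

\item[(b)] Suppose $|O|\ge k$. Let $D$ consist of the $k$ members of $O$ with the largest indices, and let $p_i$ be the last of them. Then $i<\ell$ and $p_{i+1}\notin O$, so $p_{i+1}\in S^*$. Thus Step 2(b) is executed for $D$, and Lemma~\ref{lem:restrict} applies with $T=S^*$. By (L2), one of the two stored solutions is feasible. Each has value at most
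\[
\alpha\OPT-(\alpha-1)\pi(D)+\pi_{p_{i+1}}.
\]
All $k$ members of $D$ precede $p_{i+1}$, so $\pi_{p_{i+1}}\le\pi(D)/k\le(\alpha-1)\pi(D)$. Hence the value is at most $\alpha\OPT$.
\end{itemize}
For the last statement, take $k=\lceil1/(\alpha-1)\rceil$.
\end{proof}

For example, let the players be the non-root vertices of a metric graph, and let $c(S)$ be the minimum cost of a tour, or of a tree, containing $S$ and the root. These games are monotone. For them, Problem~\ref{prob:pc} has a $1.599$-approximation \cite{BKN} and a $1.7994$-approximation \cite{AhmadiTree}, respectively. In the Steiner forest game, the players are vertex pairs and $c(S)$ is the minimum cost of connecting each pair in $S$. It is monotone too, and Problem~\ref{prob:pc} has a $2$-approximation \cite{AhmadiForest}.

\begin{cor}[based on \cite{BKN,AhmadiTree}]
The subspace-avoiding variants of symmetric \textsc{Prize-Collecting TSP} and \textsc{Prize-Collecting Steiner Tree} can be approximated within $1.599$ and $1.7994$, respectively, by at most $2n^2$ runs of the unconstrained algorithm.\qed
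\end{cor}

\begin{cor}[based on \cite{AhmadiForest}]
The subspace-avoiding variant of \textsc{Prize-Collecting Steiner Forest} with $n$ pairs can be approximated within $2$ by at most $2n$ runs of the unconstrained algorithm.\qed
\end{cor}

\section{Avoiding Several Subspaces}\label{sec:poly}

We now replace the linear constraint by a polynomial one. Let $\Gamma$ be an abelian group in which sums can be computed and compared with zero in polynomial time, such as $\mathbb{Q}^h$ or $\mathbb{Z}_h$.

\begin{definition}
For $d\ge1$, a \emph{constraint of degree $d$} is given by coefficients $a_T\in\Gamma$ for $T\subseteq P$, where $a_T=0$ for $|T|>d$. It declares $S\subseteq P$ \emph{feasible} if
\[
\varphi(S)\ \coloneqq\ \sum_{T\subseteq S}a_T\ \ne\ 0.
\]
\end{definition}

Avoiding $d$ subspaces $L_i=\ker C_i$ at once is a constraint of degree $d$. Indeed, the tensor $C_1x\otimes\dots\otimes C_dx$ is non-zero exactly if all its factors are. Its entries are polynomials of degree at most $d$ in $x$, which become multilinear under $x_p^2=x_p$. For fixed $d$, their coefficients can be computed in polynomial time. Another example is a congruence $b(S)\equiv b_0$ modulo a prime $\mu$, which is the degree $\mu-1$ constraint $1-(b(S)-b_0)^{\mu-1}\ne0$ over $\mathbb{Z}_\mu$.

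The following standard consequence of taking finite differences replaces (L2). We write $[X,Y]\coloneqq\{S:X\subseteq S\subseteq Y\}$.

\begin{lemma}\label{lem:diff}
For a constraint of degree $d$, the following hold.
\begin{itemize}
\item[(i)] If $S$ is an inclusion-wise minimal feasible set in $[X,Y]$, then $|S\setminus X|\le d$. In case of equality, $a_{S\setminus X}\ne0$.
\item[(ii)] If $S$ is an inclusion-wise maximal feasible set in $[X,Y]$, then $|Y\setminus S|\le d$.
\item[(iii)] If $|W|=d$, $a_W\ne0$ and $X\cap W=\emptyset$, then $[X,X\cup W]$ contains a feasible set.
\end{itemize}
\end{lemma}

\begin{proof}
For disjoint $X$ and $W$, inclusion--exclusion gives
\[
\Delta(X,W)\ \coloneqq\ \sum_{Z\subseteq W}(-1)^{|W\setminus Z|}\varphi(X\cup Z)\ =\sum_{W\subseteq T\subseteq X\cup W}a_T.
\]
This equals $0$ if $|W|>d$, and $a_W$ if $|W|=d$, which proves (iii). In (i) we have $\Delta(X,S\setminus X)=\varphi(S)\ne0$. In (ii) we have $\Delta(S,Y\setminus S)=\pm\varphi(S)\ne0$. Both claims follow.
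\end{proof}

\begin{theorem}\label{thm:poly}
Let $\alpha\ge1$, and fix positive integers $d$ and $k$. Consider \PC{} for a monotone game, subject to a constraint of degree $d$ with at least one feasible set. A $\max\{\alpha,1+d/k\}$-approximate solution can be found in polynomial time with $O(n^{k+d-1})$ calls to an $\alpha$-oracle.
\end{theorem}

\begin{proof}
We may assume $\alpha\ge1+d/k$. Order all players by non-increasing prize. For a set $B$ of $k$ players, let $Z_B$ contain the players after the last member of $B$, and let $I_B\coloneqq P\setminus(B\cup Z_B)$. For a set $W$ of $d-1$ players, let
\[
N(W)\ \coloneqq\ \{p\in P: p\text{ strictly precedes all members of }W,\ a_{W\cup\{p\}}\ne0\}.
\]
We apply Lemma~\ref{lem:restrict} to all pairs $(A,B)$ of the following four types:
\begin{enumerate}
\item $|B|<k$ and $A=P\setminus B$.
\item $|B|=k$ and $A=I_B\cup W$, where $W\subseteq Z_B$ and $|W|\le d-1$.
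\item $|B|=k$ and $A=I_B\cup W\cup\{p\}$, where $W\subseteq Z_B$, $|W|=d-1$, and $p$ is the first player of $N(W)\cap Z_B$.
\item $A=W\cup\{p\}$ and $B=B_0\cup\{q\}$, where $|W|=d-1$, $q$ is the immediate predecessor of $p$ within $N(W)$, and $B_0$ consists of $k-1$ players preceding $q$.
\end{enumerate}
There are $O(n^{k+d-1})$ such pairs, since $p$ is determined by $B$ and $W$ in type 3, and $q$ is determined by $W$ and $p$ in type 4. For each result $(S,\lambda)$, we test all solutions $(S\setminus R,\lambda)$ with $R\subseteq S$ and $|R|\le d$. We return the best feasible one overall.

Let $S^*$ be an optimum feasible coalition. It suffices to find a listed pair with $A\subseteq S^*\subseteq P\setminus B$ whose result $S$ has a subset $R$ such that
\begin{equation}\label{eq:repair}
S\setminus R\text{ is feasible},\qquad |R|\le d,\qquad \pi(R)\le\tfrac dk\,\pi(B).
\end{equation}
Then $\pi(R)\le(\alpha-1)\pi(B)$, and Lemma~\ref{lem:restrict} bounds the value of $(S\setminus R,\lambda)$ by $\alpha\OPT$.

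If $|P\setminus S^*|<k$, take the type 1 pair $(S^*,P\setminus S^*)$ and $R=\emptyset$. Otherwise, let $B$ consist of the first $k$ players outside $S^*$, so that $I_B=S^*\setminus Z_B$. We use the following observation.
\begin{itemize}
\item[$(*)$] If $I_B\subseteq A\subseteq S^*$ and $[I_B,A]$ contains a feasible set, then \eqref{eq:repair} can be satisfied for the pair $(A,B)$.
\end{itemize}
To see this, note that $A\subseteq S\subseteq I_B\cup Z_B$. So $[I_B,S]$ contains a feasible set; write a maximal one as $S\setminus R$ with $R\subseteq S$. Then $R\subseteq Z_B$, and $|R|\le d$ by Lemma~\ref{lem:diff}(ii). Every player in $Z_B$ has prize at most $\pi(B)/k$, which proves $(*)$.

Now choose a minimal set $W^*\subseteq S^*\cap Z_B$ such that $I_B\cup W^*$ is feasible. By Lemma~\ref{lem:diff}(i), $|W^*|\le d$. If $|W^*|<d$, then $(I_B\cup W^*,B)$ has type 2 and $(*)$ applies.

It remains to treat $|W^*|=d$, where $a_{W^*}\ne0$. Obtain $W$ from $W^*$ by deleting its first player. That player lies in $N(W)\cap Z_B\cap S^*$, so this set is non-empty. Let $p$ be its first member.
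\begin{itemize}
\item[(a)] Suppose that $p$ is also the first member of $N(W)\cap Z_B$. Then $(I_B\cup W\cup\{p\},B)$ has type 3, and $(*)$ applies by Lemma~\ref{lem:diff}(iii).
\item[(b)] Otherwise, $p$ has an immediate predecessor $q$ within $N(W)$, and $q\in Z_B\setminus S^*$. Let $B'$ consist of $q$ and any $k-1$ players of $B$, and let $A=W\cup\{p\}$. The pair $(A,B')$ has type 4, and $A\subseteq S^*\subseteq P\setminus B'$. For its result $S$, Lemma~\ref{lem:diff}(iii) with $X=S\setminus A$ gives a set $R\subseteq A$ such that $S\setminus R$ is feasible. All $k$ players of $B'$ precede all $d$ players of $A$, so \eqref{eq:repair} holds with $B'$ in place of $B$.\qedhere
\end{itemize}
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Our lower bounds use the standard method of hiding a cheap coalition in an otherwise symmetric game. We calibrate the costs so that an $\alpha$-oracle can ignore this coalition, unless the prizes single out $\lceil d/(\alpha-1)\rceil$ of its missing players. The case $d=1$ is Problem~\ref{prob:sa}.

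\subsection{Games with Hidden Coalitions}\label{sec:hidden}

Fix $\alpha>1$ and an integer $d\ge1$, and define the constants
\[
k\coloneqq\Bigl\lceil\frac d{\alpha-1}\Bigr\rceil,\quad
s\coloneqq k+d-1,\quad
\gamma\coloneqq d-(\alpha-1)(k-1)>0,\quad
m\coloneqq k+\Bigl\lceil\alpha d+\frac{2\alpha d^2}{\gamma}\Bigr\rceil.
\]
Choose an integer $z\ge m/(\alpha-1)$ and a rational number $M$ with
\begin{equation}\label{eq:M}
\alpha(z+s)\ <\ M\ \le\ \alpha(z+s)+\gamma/2.
\end{equation}
Then $M-z\ge m\ge s$. If $\alpha<2$, we take $z$ large enough that $M\le2z$.

Let $P=V\cup\{r\}$ with $|V|=n-1\ge M$. Let $J\coloneqq\{k-1,\dots,s-1\}$, a set of $d$ integers. Write $j^+\coloneqq s$ for $j\in J$ and $j^+\coloneqq j$ for $j\notin J$. For a family $\cH$ of $s$-element subsets of $V$ and a non-empty coalition $S$, define
\[
c_\cH(S)\ \coloneqq\
\begin{cases}
z&\text{if }H\subseteq V\setminus S\text{ for some }H\in\cH,\\
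\max\{z,\ M-|V\setminus S|^+\}&\text{otherwise.}
\end{cases}
\]
This game is monotone because $j\mapsto j^+$ is non-decreasing. All non-empty coalitions have cost in $[z,M]$. So we can use $U=M$, and the game is subadditive if $\alpha<2$. The game $c_\emptyset$ of the empty family satisfies $c_\emptyset\ge c_\cH$.

For a prize vector $\rho\ge0$, list $V$ as $v_1,\dots,v_{n-1}$ by non-decreasing $\rho$, with a fixed tie-breaking rule. Put $O_j\coloneqq\{v_1,\dots,v_j\}$.

\begin{lemma}\label{lem:hide}
Let $H\subseteq V$ with $|H|=s$ and $|H\cap O_m|<k$. Then some $j\in\{k-1,m\}$ satisfies
\[
c_\emptyset(P\setminus O_j)+\rho(O_j)\ \le\ \alpha\bigl(z+\rho(H)\bigr).
\]
\end{lemma}

\begin{proof}
Put $x_v\coloneqq1-\rho_v\le1$ for $v\in V$, and let $X\coloneqq x(O_{k-1})$ and $y\coloneqq x_{v_m}$. There are $d$ players of $H$ outside $O_m$, and each of them has $x_v\le y$. The other $k-1$ players of $H$ contribute at most $X$. Thus $x(H)\le X+dy$. Moreover, $(\alpha-1)X\le(\alpha-1)(k-1)=d-\gamma$. With \eqref{eq:M}, we obtain
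\begin{equation}\label{eq:hide}
\alpha\bigl(z+\rho(H)\bigr)\ =\ \alpha(z+s)-\alpha x(H)\ \ge\ M-X-d+\frac\gamma2-\alpha dy.
\end{equation}
If $\alpha dy\le\gamma/2$, then $j=k-1$ works, because
\[
c_\emptyset(P\setminus O_{k-1})+\rho(O_{k-1})\ =\ (M-s)+(k-1-X)\ =\ M-X-d.
\]
Otherwise $y>\gamma/(2\alpha d)$, and the choice of $m$ gives $(m-k+1)y\ge\alpha dy+d$. Therefore
\[
c_\emptyset(P\setminus O_m)+\rho(O_m)\ =\ M-x(O_m)\ \le\ M-X-(m-k+1)y\ \le\ M-X-d-\alpha dy,
\]
and $j=m$ works by \eqref{eq:hide}.
\end{proof}

Let $S_\rho$ be a best coalition for the game $c_\emptyset$ and the prizes $\rho$ among $\emptyset$ and the sets $P\setminus O_j$ with $0\le j\le\lceil M\rceil$, again with fixed tie-breaking. Then $S_\rho$ is optimum among all coalitions. Indeed, for non-empty $S$ the cost $c_\emptyset(S)$ depends only on $|V\setminus S|$, and it equals $z$ once $|V\setminus S|\ge M$.

\begin{lemma}\label{lem:oracle}
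The following is an $\alpha$-oracle for $c_\cH$: given $\rho$, return a best solution among $(S_\rho,c_\emptyset(S_\rho))$ and the pairs $(P\setminus H,z)$ with $H\in\cH$ and $|H\cap O_m|\ge k$.
\end{lemma}

\begin{proof}
All these pairs are solutions for $c_\cH$. Let $T$ be any coalition. If $c_\cH(T)=c_\emptyset(T)$, the first pair is at least as good as $T$. Otherwise, $V\setminus T$ contains some $H\in\cH$, and $T$ has value at least $z+\rho(H)$. If $|H\cap O_m|\ge k$, a candidate has value exactly $z+\rho(H)$. If not, the first pair has value at most $\alpha(z+\rho(H))$ by Lemma~\ref{lem:hide}.
\end{proof}

The constrained instance uses the following prizes and subspaces, which do not depend on $\cH$:
\begin{equation}\label{eq:instance}
\pi_v=1\ \ (v\in V),\qquad \pi_r=M,\qquad L_j=\{u\in\bR^P:u(V)=(n-1-j)\,u_r\}\ \ (j\in J).
\end{equation}

\begin{lemma}\label{lem:gap}
Consider instance \eqref{eq:instance} for the game $c_\cH$. For each $H\in\cH$, the coalition $P\setminus H$ is feasible and has value $z+s$. For every feasible solution $(S,\lambda)$ of value less than $M$, the set $V\setminus S$ has fewer than $M$ players and contains a member of $\cH$.
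\end{lemma}

\begin{proof}
A coalition $S$ containing $r$ is feasible exactly if $|V\setminus S|\notin J$. This gives the first claim. Now let $(S,\lambda)$ be feasible with value less than $M$. The prizes force $r\in S$ and $j\coloneqq|V\setminus S|<M$. Hence $j\notin J$. If $V\setminus S$ contained no member of $\cH$, the value would be at least $(M-j)+j=M$.
\end{proof}

\subsection{The Number of Calls and the Running Time}

A \emph{black-box reduction} receives $P$, $\pi$, $U$ and the subspaces. It learns about $c$ only through \emph{queries}: it may call an $\alpha$-oracle, or ask for the exact cost of a coalition. It must work with every $\alpha$-oracle. It may be adaptive and randomized, and its other computations are unrestricted.

\begin{theorem}\label{thm:lower}
For all $\alpha>1$ and integers $d\ge1$, there is an $\varepsilon_0>0$ with the following property. Suppose that a black-box reduction for monotone games finds, with probability at least $1/2$, an $(\alpha+\varepsilon_0)$-approximate solution avoiding $d$ given subspaces. Then it makes $\Omega(n^{\lceil d/(\alpha-1)\rceil})$ queries in the worst case. If $d=1$ or $\alpha<2$, this already holds for monotone and subadditive games.
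\end{theorem}

\begin{proof}
By \eqref{eq:M}, we can choose $\varepsilon_0>0$ with $(\alpha+\varepsilon_0)(z+s)<M$. Suppose that the reduction makes at most $Q$ queries. We run it on instance \eqref{eq:instance} for $c_{\{H\}}$, with the oracle of Lemma~\ref{lem:oracle}, where $H$ is a uniformly random $s$-element subset of $V$.

Fix the random bits of the reduction, and consider first its run on $c_\emptyset$, also with the oracle of Lemma~\ref{lem:oracle}. For each oracle call, record the set $O_m$. For each cost query $S$, and for the output coalition $S$, record $V\setminus S$ if it has fewer than $M$ players. This yields at most $Q+1$ sets, each of size at most $M$. They do not depend on $H$.

Assume that $H$ meets every recorded set in fewer than $k$ players. Since $s\ge k$, none of them contains $H$. We claim that the run on $c_{\{H\}}$ is the same, query by query. An oracle call returns $(S_\rho,c_\emptyset(S_\rho))$ in both runs. For a cost query $S$, the two games agree if $|V\setminus S|\ge M$. Otherwise $V\setminus S$ was recorded, and they agree because $H\not\subseteq V\setminus S$. So the output is the same. By Lemma~\ref{lem:gap}, it is infeasible or has value at least $M$, while the optimum is at most $z+s$. Thus the reduction fails.

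Any $k$ given players all belong to $H$ with probability at most $(s/(n-1))^k$. A recorded set has at most $M^k$ subsets of size $k$. By the union bound, the success probability is at most
\[
(Q+1)\Bigl(\frac{Ms}{n-1}\Bigr)^k.
\]
This remains true after averaging over the random bits, so $Q=\Omega(n^k)$. For $\alpha<2$, the games used are subadditive.

It remains to give subadditive games for $d=1$ and $\alpha\ge2$, where $k=1$. For a uniformly random player $p$, let $c^p(S)=0$ if $S\subseteq\{p\}$, and $c^p(S)=1$ otherwise. This game is monotone and subadditive. For $\pi=0$ and $L=\{0\}$, the reduction has to output $\{p\}$. Compare $c^p$ with the game in which every non-empty coalition costs $1$. An optimum answer to $\rho$ in that game has value $\min\{1,\rho(P)\}$. It is a $2$-approximate answer for $c^p$ unless $\rho_p>\rho(P)/2$. We let the oracle for $c^p$ return this answer, except that it solves the problem exactly when $\rho_p>\rho(P)/2$. Then each oracle call and each cost query distinguishes the two games for at most one $p$. Arguing as above, the success probability is at most $(Q+1)/n$.
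\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:lower} together determine the complexity for one subspace.

\begin{cor}
For every constant $\alpha>1$, the number of queries that a black-box reduction needs to find an $\alpha$-approximate solution to \SA{} on monotone games is $\Theta\bigl(n^{\lceil1/(\alpha-1)\rceil}\bigr)$.\qed
\end{cor}

The construction also restricts algorithms that see a description of the game. P\u{a}tra\c{s}cu and Williams \cite{PW} proved that SETH fails if, for some $k\ge3$ and $\delta>0$, one can decide in time $O(n^{k-\delta})$ whether an $n$-vertex graph has a dominating set of size $k$.

\begin{cor}[based on \cite{PW}]\label{cor:seth}
Let $1<\alpha<3/2$ and $k=\lceil1/(\alpha-1)\rceil$. There is a family of monotone and subadditive games, encoded by $O(n^2)$ bits, for which Problem~\ref{prob:pc} has an $\alpha$-approximation using $O(n)$ arithmetic operations and memory accesses. Unless SETH fails, Problem~\ref{prob:sa} for this family has no $\alpha$-approximation with running time $O(n^{k-\delta})$, for any $\delta>0$.
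\end{cor}

\begin{proof}
Take $d=1$ in Section~\ref{sec:hidden}, so that $s=k\ge3$. The adjacency matrix of a graph on $V$ encodes the game $c_\cH$, where $\cH$ is the family of its dominating sets of size $k$. The oracle of Lemma~\ref{lem:oracle} needs $\rho(P)$, the $\lceil M\rceil$ smallest prizes in $V$, and a domination test for each $k$-element subset of $O_m$. Since $M$, $m$ and $k$ are constants, this takes $O(n)$ operations.

By Lemma~\ref{lem:gap} and \eqref{eq:M}, an $\alpha$-approximate solution of instance \eqref{eq:instance} has value less than $M$ if and only if $\cH\ne\emptyset$. The instance is built in time $O(n^2)$, and we may assume $\delta\le1$. So the cited theorem applies.
\end{proof}

\subsection{Starting from an Exact Algorithm}\label{sec:exact}

For $\alpha=1$, Theorem~\ref{thm:main} gives the ratio $1+\varepsilon$ with $n^{O(1/\varepsilon)}$ calls, as does \cite{EE25}. We show that the order of this exponent is right. Deciding whether an $n$-vertex graph has a clique of a given size $s$ is NP-hard. Under ETH, it cannot be done in time $f(s)\,n^{o(s)}$ for any computable function $f$ \cite{CHKX}.

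\begin{theorem}\label{thm:exact}
There is a family of monotone and subadditive games for which Problem~\ref{prob:pc} is solvable exactly in polynomial time, while Problem~\ref{prob:sa} is NP-hard. Under ETH, Problem~\ref{prob:sa} for this family has no $(1+\varepsilon)$-approximation scheme with running time $f(1/\varepsilon)\,n^{o(1/\varepsilon)}$ for any computable $f$, even if all input numbers are $O(n)$ and half-integral.
\end{theorem}

\begin{proof}
Given a graph on $V$ and an integer $2\le s<|V|$, let $P=V\cup\{r\}$. For non-empty $S$, define $c(S)\coloneqq s+1+g(V\setminus S)$, where
\[
g(O)\ \coloneqq\
\begin{cases}
s+1-|O|&\text{if }|O|\le s-2,\\
1&\text{if }|O|=s-1,\text{ or }|O|=s\text{ and $O$ is not a clique},\\
1/2&\text{if }|O|=s\text{ and $O$ is a clique},\\
0&\text{if }|O|\ge s+1.
\end{cases}
\]
Since $g$ does not increase when $O$ grows, $c$ is monotone. It is subadditive because non-empty coalitions have cost in $[s+1,2s+2]$.

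Given prizes $\rho$, define $v_j$ and $O_j$ as in Section~\ref{sec:hidden}. We claim that $\emptyset$ or one of the sets $P\setminus O_j$ with $0\le j\le|V|$ is optimum for Problem~\ref{prob:pc}. This gives the polynomial-time algorithm. Let $S\ne\emptyset$ and $O=V\setminus S$. The coalition $P\setminus O_{|O|}$ is at least as good as $S$, unless $O$ is a clique of size $s$ other than $O_s$. In that case, $O$ contains some $v_i$ with $i>s$, and so
\[
\rho(O)\ \ge\ \rho(O_{s-1})+\rho_{v_{s+1}}\ \ge\ \frac{\rho(O_{s-1})+\rho(O_{s+1})}2,
\qquad
g(O)\ =\ \frac{g(O_{s-1})+g(O_{s+1})}2.
\]
Thus $P\setminus O_{s-1}$ or $P\setminus O_{s+1}$ is at least as good as $S$, which proves the claim.

For Problem~\ref{prob:sa}, let $\pi_v=1$ for $v\in V$, let $\pi_r=2s+2$, and let $L=\{u:u(V)=(|V|-s+1)u_r\}$. Coalitions without $r$ have value at least $2s+2$. A coalition $S$ containing $r$ is feasible exactly if $|V\setminus S|\ne s-1$. If it is feasible, its value is $2s+3/2$ when $V\setminus S$ is a clique of size $s$, and at least $2s+2$ otherwise. For $\varepsilon=1/(4s+4)$, we have $(1+\varepsilon)(2s+3/2)<2s+2$. So a $(1+\varepsilon)$-approximation decides whether a clique of size $s$ exists, and both hardness statements follow.
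\end{proof}

\section{Future Research Directions}

For $d\ge2$ subspaces and $\alpha>1$, Theorems~\ref{thm:poly} and~\ref{thm:lower} place the optimal exponent of a lossless black-box reduction between $k=\lceil d/(\alpha-1)\rceil$ and $k+d-1$. We do not know its exact value.

For one subspace and $\alpha>1$, a sufficiently small additive error does not lower the exponent, by Theorem~\ref{thm:lower}. For $\alpha<2$, a large enough error does, by Theorem~\ref{thm:main}. The exact thresholds remain to be found.

Finally, like those of \cite{EE25}, our guarantees concern the separation problem. They do not bound the distance between a computed allocation and the (happy) nucleolus. It would be useful to identify classes of games in which they lead to such a bound.

\begin{thebibliography}{99}
\bibitem{AhmadiForest} A.~Ahmadi, I.~Gholami, M.~Hajiaghayi, P.~Jabbarzade, and M.~Mahdavi. 2-approximation for prize-collecting Steiner forest. \emph{SODA}, 2024.
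\bibitem{AhmadiTree} A.~Ahmadi, I.~Gholami, M.~Hajiaghayi, P.~Jabbarzade, and M.~Mahdavi. Prize-collecting Steiner tree: A 1.79 approximation. \emph{STOC}, 2024.
\bibitem{AC} H.~Aziz and G.~Cs\'aji. Computing the nucleon of matching games. arXiv:2610.29731, 2026.
\bibitem{BETV} J.~Blauth, A.~Ellerbrock, V.~Traub, and J.~Vygen. Cost allocation for set covering: the happy nucleolus. arXiv:2401.04040, 2024.
\bibitem{BKN} J.~Blauth, N.~Klein, and M.~N\"agele. A better-than-1.6-approximation for prize-collecting TSP. arXiv:2308.06254, 2023.
\bibitem{CHKX} J.~Chen, X.~Huang, I.~A.~Kanj, and G.~Xia. Strong computational lower bounds via parameterized complexity. \emph{Journal of Computer and System Sciences} 72, 2006.
\bibitem{EE25} D.~Ebert and A.~Ellerbrock. Nucleolus, happy nucleolus, and vehicle routing. arXiv:2511.11371, 2025.
\bibitem{EE26} D.~Ebert and A.~Ellerbrock. Nucleolus computation by non-zero-constrained optimization. Preprint, 2026.
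\bibitem{KMN} S.~Khuller, A.~Moss, and J.~Naor. The budgeted maximum coverage problem. \emph{Information Processing Letters} 70, 1999.
\bibitem{KT} J.~K\"onemann and J.~Toth. A general framework for computing the nucleolus via dynamic programming. \emph{SAGT}, 2020.
\bibitem{LXF} T.~Lu, H.~Xiao, and Q.~Fang. Flow games with public arcs: the least core and the nucleolus. arXiv:2606.23288, 2026.
\bibitem{MPS} M.~Maschler, B.~Peleg, and L.~S.~Shapley. Geometric properties of the kernel, nucleolus, and related solution concepts. \emph{Mathematics of Operations Research} 4, 1979.
\bibitem{NSZ} M.~N\"agele, B.~Sudakov, and R.~Zenklusen. Submodular minimization under congruency constraints. \emph{Combinatorica} 39, 2019.
\bibitem{PW} M.~P\u{a}tra\c{s}cu and R.~Williams. On the possibility of faster SAT algorithms. \emph{SODA}, 2010.
\bibitem{Schmeidler} D.~Schmeidler. The nucleolus of a characteristic function game. \emph{SIAM Journal on Applied Mathematics} 17, 1969.
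\bibitem{Sviridenko} M.~Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. \emph{Operations Research Letters} 32, 2004.
\end{thebibliography}

\end{document}
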